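\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\br}{\underline{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}

\title{The Optimal Expressivity-Runtime Tradeoff\\ of Equivariant Tensor Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal tradeoff between the expressivity and the runtime of $\mathrm{SO}(3)$-equivariant bilinear layers on features of degree at most $L$, up to factors $L^{o(1)}$. The optimum is taken over all tensor product operations, all of their exact implementations, and all compositions with learnable equivariant linear maps. It is an explicit function of the exponents of rectangular matrix multiplication. For expressivity $E\geq L^2$ the optimal runtime is $E^{3/2}/\sqrt{L}$, whereas low-rank Gaunt and Vector Signal Tensor Products need $EL$. At the cost of a single Vector Signal Tensor Product, whose expressivity is $\bO(L)$, one can reach expressivity $L^{1.605}$. One cannot exceed $L^{5/3}$, and this limit is attained if and only if the matrix multiplication exponent is $2$. The optimal layers come from a new algorithm for fully weighted Clebsch-Gordan layers with unequal degree cutoffs, which is polynomially faster than writing down the tensor product. Finally, we show that integral formulas are optimal on the paths whose three degrees are all of order $L$.
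\end{abstract}

\section{Introduction}

In an $\mathrm{SO}(3)$-equivariant neural network, features of different degrees interact through the Clebsch-Gordan Tensor Product (CGTP). If degrees are cut off at $L$, a feature has $\Theta(L^2)$ coordinates and the most general equivariant bilinear layer has $\Theta(L^3)$ weights, one for each coupling path. The cost of this layer has led to several cheaper substitutes, among them the Gaunt Tensor Product of Luo et al.~\cite{luo} and the matrix tensor product of Unke and Maennel~\cite{e3x}.

Xie et al.~\cite{price} observed that these substitutes save time mainly by representing fewer bilinear maps. They defined the expressivity of a tensor product operation as the dimension of the family of layers built from it, and compared operations by their runtime per unit of expressivity. The best ratio in their comparison is $\bO(L\log^2L)$. The same authors later obtained this ratio on the antisymmetric paths as well, with the Vector Signal Tensor Product (VSTP)~\cite{vstp}.

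Heyraud, Weller-Davies and Tilly~\cite{hwt} reduced the VSTP to a single integral over the sphere that is non-zero on every path. They proposed to control the expressivity-runtime tradeoff by summing $R$ such integrals, which realizes the weight tensors of rank $R$. This interpolates between one VSTP and the general layer, and costs at least of order $L$ operations per degree of freedom throughout.

These works compare particular constructions. They leave open which tradeoffs are possible, since the lower bound they provide, the size of the full tensor product, says nothing about operations that never form this product.

In this paper we find the optimal tradeoff. Theorem~\ref{thm:unequal} gives the exact runtime exponent of the fully weighted layer when one input has a smaller degree cutoff than the other. Theorem~\ref{thm:lower} shows that every expressive architecture, whatever its design or depth, must perform a matching amount of matrix multiplication. Together they yield our main result, Theorem~\ref{thm:tradeoff}, a formula for the least runtime at every level of expressivity. In particular, the best runtime per unit of expressivity has an exponent between $1/3$ and $0.395$, and the exponent is $1/3$ exactly when $\omega=2$. The results are asymptotic and concern exact arithmetic.

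\section{Background}

This section fixes the model and states the results that we use. We work over $\C$. This does not affect exponents, because a real architecture can be complexified and a complex operation costs a bounded number of real ones. Logarithms are in base $2$, and $\tO$ hides logarithmic factors.

\subsection{Clebsch-Gordan Layers}

Let $V_l$ be the irrep of dimension $2l+1$, and let $F_L=V_0\oplus\dots\oplus V_L$. Given cutoffs $(L_1,L_2,L_3)$, a \emph{path} is a triple of degrees $a\leq L_1$, $b\leq L_2$, $c\leq L_3$ with $|a-b|\leq c\leq a+b$. The triangle condition is symmetric in $a,b,c$. Every equivariant bilinear map $\Phi:F_{L_1}\times F_{L_2}\to F_{L_3}$ has the form
\begin{equation}\label{eq:layer}
\Phi(f,g)^c=\sum_{a,b}w^c_{a,b}\,(f^a\otimes g^b)^c
\end{equation}
for unique weights indexed by the paths, where $(f^a\otimes g^b)^c$ denotes the CGTP.

\subsection{Integral-Based Tensor Products}\label{sec:vstp}

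By Theorem~2 of Ref.~\cite{hwt}, the sum of the pointwise product and the Poisson bracket of two signals on the sphere is a map of the form~\eqref{eq:layer} in which every weight is non-zero. We call this map the VSTP. With fast spherical transforms~\cite{healy} it costs $\tO(L^2)$ operations~\cite{vstp,hwt}. Rescaling each degree of its inputs and output gives $3(L+1)$ parameters. A sum of $R$ such layers has at most $3R(L+1)$ parameters and handles $\Theta(RL^2)$ coordinates.

\subsection{Architectures, Expressivity and Runtime}\label{sec:model}

In Ref.~\cite{price}, a layer consists of an arbitrary fixed equivariant bilinear map, called a tensor product operation, with learnable equivariant linear maps attached to its inputs and output. All layers that we construct have this form. Our lower bounds hold in a larger class.

An \emph{architecture} is a finite sequence of nodes. The first two hold $f\in F_{L_1}$ and $g\in F_{L_2}$, and the last holds the output in $F_{L_3}$. Each node after the first two holds a feature in some finite-dimensional representation, and is of one of two kinds.
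\begin{itemize}
\item A \emph{fixed} node applies an equivariant polynomial map with no constant term to earlier features.
\item A \emph{learnable} node applies an equivariant linear map $W(\theta)$ to an earlier feature. The map depends polynomially on a parameter vector $\theta$, which all nodes share.
\end{itemize}
The layer $\Phi_\theta$ is the part of the output that is bilinear in $(f,g)$. The \emph{expressivity} $E$ is the dimension of $\{\Phi_\theta\}$, that is, the rank of the differential of $\theta\mapsto\Phi_\theta$ at a generic point. Each node may be implemented by any arithmetic circuit, with additions, multiplications and precomputed constants. The circuit need not respect the symmetry. The \emph{runtime} $t$ is the total size of these circuits, including their inputs and outputs, for the worst $\theta$.

An architecture is \emph{complete} if each path has a non-zero weight for some $\theta$. It is \emph{fully weighted} if every choice of weights in Equation~\eqref{eq:layer} occurs. As in Ref.~\cite{price}, the parameters act through equivariant linear maps. We claim no lower bound for circuits that may use the weights as unrestricted operands.

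\subsection{Matrix Multiplication}

Let $\omega(x,y,z)$ be the exponent of multiplying an $n^x\times n^y$ matrix by an $n^y\times n^z$ matrix. This function is symmetric, homogeneous, subadditive and non-decreasing. It is $1$-Lipschitz in each argument and at least the sum of any two arguments~\cite{lotti}. We write
\[
\omega(k)=\omega(1,1,k),\qquad \omega=\omega(1),\qquad \mu(n,m)=2^{\omega(\log n,\log n,\log m)}\quad(n,m\geq1).
\]
Thus $\mu(n,m)$ is the asymptotic cost of multiplying an $n\times n$ matrix by an $n\times m$ matrix. It changes by a bounded factor when $n$ and $m$ do. Extending the bound $\omega\leq9/4$ of Ref.~\cite{openai}, Uzna\'nski~\cite[Corollary 1.2]{uz} obtained
\begin{equation}\label{eq:uz}
\omega(k)=2\quad\text{for }0\leq k\leq\tfrac12,\qquad\qquad \omega(k)\leq1+k+\frac1{4k}\quad\text{for }k\geq\tfrac12;
\end{equation}
see also Ref.~\cite{abz}.

A bilinear map \emph{restricts} to another if the second is obtained from the first by fixed linear maps on the two inputs and the output. The border rank $\br$ does not increase under restrictions or limits, and is subadditive on direct sums~\cite{bcs}. Let $\langle n,n,m\rangle$ denote the matrix product above. Sch\"onhage's asymptotic sum inequality, in its rectangular form~\cite{schonhage,lotti}, states that
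\begin{equation}\label{eq:asi}
\br\big(\langle n,n,m\rangle^{\oplus q}\big)\geq q\,\mu(n,m).
\end{equation}

\subsection{Other related works}

Bochkarev et al.~\cite{boch} independently used the Poisson bracket to evaluate layers with low-rank weights. Passaro and Zitnick~\cite{escn} accelerate the case in which one input consists of the spherical harmonics of a single vector, whereas our inputs are arbitrary.

The closest precedent for our method is in computer algebra. Van der Hoeven~\cite{vdh} reduced products of differential operators with polynomial coefficients to matrix products, by evaluation and interpolation. Bostan, Chyzak and Le Roux~\cite{bcl} proved the converse reduction. Unequal orders and degrees are treated in Ref.~\cite{bbh}, and the action of matrices of operators on polynomials in Ref.~\cite{bs}. Appendix~\ref{sec:reductions} adapts the idea of Refs.~\cite{vdh,bcl} to Clebsch-Gordan operators.

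\section{Clebsch-Gordan Layers with Unequal Cutoffs}\label{sec:unequal}

We first consider the cutoffs $(L,B,L)$ with $1\leq B\leq L$. There are $\Theta(LB^2)$ paths. Both standard ways to evaluate the fully weighted layer cost $\Omega(L^2B^2)$. The tensor product of the inputs has that many coordinates, and generic weights have rank $\Omega(B^2)$ by a parameter count.

\begin{theorem}\label{thm:unequal}
Fix $0\leq\beta\leq1$. The least runtime of a fully weighted architecture with cutoffs $(L,\lceil L^\beta\rceil,L)$ is $L^{\varphi(\beta)+o(1)}$, where
\begin{equation}\label{eq:phi}
\varphi(\beta)=1-\beta+\omega(2\beta,2\beta,1-\beta).
\end{equation}
\end{theorem}
\begin{proof}\renewcommand\qedsymbol{}
The proof is given in Appendix~\ref{sec:proof-unequal}.
\end{proof}

Equation~\eqref{eq:uz} gives
\[
\varphi(\beta)=1+3\beta\quad\text{for }\beta\geq\tfrac12,\qquad\qquad \varphi(\beta)\leq2+\frac{\beta^2}{1-\beta}\quad\text{for }\beta\leq\tfrac12.
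\]
This is smaller than $2+2\beta$ whenever $0<\beta<1$. For $B=\sqrt L$ the exponent drops from $3$ to $5/2$.

The algorithm attaches the weights to the low-degree input. For a set $S$ of paths, let $Y_S=\bigoplus_{(a,b,c)\in S}V_b$, and define the tensor product operation
\begin{equation}\label{eq:AS}
A_S:Y_S\times F_L\to F_L,\qquad A_S(y,f)^c=\sum_{a,b\,:\,(a,b,c)\in S}(f^a\otimes y^{abc})^c.
\end{equation}
The equivariant linear map $y^{abc}=w^c_{a,b}\,g^b$ turns $A_S$ into the layer with arbitrary weights on $S$. In a monomial basis, $A_S(y,\cdot)$ is a banded matrix whose entries are polynomials of degree at most $2B$ in the magnetic index. By interpolation, its action far along the band can be moved to the beginning of the band. There all pieces of $f$ meet the same matrix, and can be handled by one matrix product.

Our second result is a converse that applies to every architecture.

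\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Consider an architecture with cutoffs at most $L\geq2$, expressivity $E\geq1$ and runtime $t$. After a permutation of the three cutoffs, there are powers of two $B,N$ and a set $S$ of paths $(a,b,c)$ satisfying
\begin{equation}\label{eq:dyadic}
B/2<b+1\leq B,\qquad N/2<\max(a,c)+1\leq N,
\end{equation}
such that
\begin{equation}\label{eq:lower}
|S|\geq\frac{c_0E}{\log^2L},\qquad\qquad t\geq\frac{c_0|S|}{\log^2L}\cdot\frac{\mu(B^2,2N/B)}{B^3}.
\end{equation}
\end{theorem}
\begin{proof}\renewcommand\qedsymbol{}
The proof is given in Appendix~\ref{sec:proof-lower}.
\end{proof}

Since $|a-c|\leq b\leq a+c$, a non-empty set of paths that satisfies~\eqref{eq:dyadic} also satisfies
\begin{equation}\label{eq:count}
B\leq2N\leq4(L+1),\qquad\qquad |S|\leq2NB^2.
\end{equation}

\section{The Optimal Expressivity-Runtime Tradeoff}\label{sec:tradeoff}

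We now take the cutoffs $(L,L,L)$, as in Ref.~\cite{hwt}. For $k\geq0$ and $1<e\leq3$, let
\begin{equation}\label{eq:tau}
\rho(k)=\frac{k+\omega(k)}{k+3/2},\qquad \kappa(e)=\frac{3-e}{2e-2},\qquad \tau(e)=\max\Big\{2,\ \ e\min_{0\leq k\leq\kappa(e)}\rho(k)\Big\}.
\end{equation}

\begin{theorem}\label{thm:tradeoff}
Fix $1<e\leq3$. There are complete architectures with expressivity $\Omega(L^e)$ and runtime $L^{\tau(e)+o(1)}$. Every sequence of architectures with expressivity at least $L^{e-o(1)}$ has runtime at least $L^{\tau(e)-o(1)}$.
\end{theorem}
\begin{proof}
The substitution $\beta=e/(3+2k)$ maps $0\leq k\leq\kappa(e)$ onto $(e-1)/2\leq\beta\leq e/3$. It gives $e-3\beta=2\beta k$, so by homogeneity
\begin{equation}\label{eq:subst}
e-3\beta+\omega(2\beta,2\beta,e-3\beta)=2\beta\big(k+\omega(k)\big)=e\rho(k).
\end{equation}

For the upper bound, choose $k$ to attain the minimum in~\eqref{eq:tau} and put $\nu=e-2\beta$. Then $0<\beta\leq\nu\leq1$. Let $N=\lfloor L^\nu\rfloor$. Truncate the inputs and apply Theorem~\ref{thm:unequal} with cutoffs $(N,\lceil N^{\beta/\nu}\rceil,N)$. This gives $\Omega(L^{\nu+2\beta})=\Omega(L^e)$ free weights. The runtime exponent is $\nu\varphi(\beta/\nu)$, which is the left side of~\eqref{eq:subst}. Adding a learnable multiple of the VSTP of the untruncated inputs makes the architecture complete, at a cost of $\tO(L^2)$.

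For the lower bound, suppose that $\log_Lt$ stays below $\tau(e)$ by a fixed amount along a subsequence. Apply Theorem~\ref{thm:lower}, and pass to a further subsequence on which $\log_LB\to\beta$ and $\log_LN\to\nu$. Equations~\eqref{eq:lower} and~\eqref{eq:count} give $\beta\leq\nu\leq1$ and $\nu+2\beta\geq e$. In particular $\beta\geq(e-1)/2$. They also give
\[
\liminf\log_Lt\geq e-3\beta+\omega(2\beta,2\beta,\nu-\beta).
\]
If $\beta\leq e/3$, we use $\nu-\beta\geq e-3\beta$ and~\eqref{eq:subst} to bound the right side from below by $e\rho(k)$, for some $0\leq k\leq\kappa(e)$. If $\beta>e/3$, the right side is at least $e+\beta>4e/3=e\rho(0)$. Finally, $t\geq(L+1)^2$ because of the size of the output. Hence $\liminf\log_Lt\geq\tau(e)$, a contradiction.
\end{proof}

The formula is explicit over a large range, and its behavior at near-linear runtime is tied to the value of $\omega$.

\begin{corollary}\label{cor:values}
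Let $e_*=2/\min_{0\leq k\leq1}\rho(k)$.
\begin{enumerate}
\item[(i)] For $2\leq e\leq3$ we have $\tau(e)=(3e-1)/2$.
\item[(ii)] The largest expressivity exponent attainable with runtime $L^{2+o(1)}$ is $e_*$. The least possible ratio $t/E$ is $L^{2-e_*+o(1)}$.
\item[(iii)] We have $1.605<464/289\leq e_*\leq5/3$, and $e_*=5/3$ if and only if $\omega=2$.
\end{enumerate}
\end{corollary}
\begin{proof}
We have $\rho(k)\geq(k+2)/(k+3/2)$, with equality exactly when $\omega(k)=2$. The right side is strictly decreasing in $k$.

If $e\geq2$, then $\kappa(e)\leq1/2$. By~\eqref{eq:uz}, the minimum in~\eqref{eq:tau} is attained at $\kappa(e)$ and equals $(3e-1)/(2e)$. This proves (i).

On $[0,1]$ the same inequality gives $\rho(k)\geq6/5$, with equality exactly when $k=1$ and $\omega=2$. Equation~\eqref{eq:uz} gives $\rho(4/7)\leq289/232$. Since $\rho$ is continuous, (iii) follows.

For (ii), symmetry and subadditivity give $3\omega(k)\geq(k+2)\omega$. For $k\geq1$ it follows that
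\[
k+\omega(k)\geq(1+\omega)+(k-1)(1+\omega/3)\geq\tfrac25(1+\omega)(k+3/2),
\]
so $\rho(k)\geq\rho(1)$. Hence $\tau(e)\geq\max\{2,2e/e_*\}$ for all $e$. Also $\kappa(e_*)\geq1$ by (iii), so $\tau(e_*)=2$. Thus $e_*$ is the largest $e$ with $\tau(e)=2$, and it minimizes $\tau(e)-e$. Architectures with $E\leq L^{1+o(1)}$ have $t/E\geq L^{1-o(1)}$, so they do not improve the ratio.
\end{proof}

Table~\ref{tab} compares the optimum with two other families. The first is the low-rank family of Section~\ref{sec:vstp}. The second is the elementary choice $k=0$: a CGTP truncated at degree $L^{e/3}$ and evaluated as in Ref.~\cite{vstp}, plus one VSTP. This choice already beats the low-rank family, and Theorem~\ref{thm:unequal} is needed to go further.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
Expressivity exponent $e$ & $1.5$ & $1.6$ & $2$ & $2.5$ & $3$\\
\midrule
Low-rank VSTP & $2.5$ & $2.6$ & $3$ & $3.5$ & $4$\\
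Truncated CGTP and one VSTP & $2$ & $2.13$ & $2.67$ & $3.33$ & $4$\\
Optimum $\tau(e)$ & $2$ & $2$ & $2.5$ & $3.25$ & $4$\\
\bottomrule
\end{tabular}
\caption{Runtime exponents needed for expressivity $L^e$, to two decimals.}\label{tab}
\end{table}

\section{Optimality of Integral Formulas on High-Degree Paths}

The optimal layers above put their free weights on paths with one small degree. If only the paths with three large degrees matter, the conclusion changes.

\begin{proposition}\label{prop:high}
Consider an architecture with runtime $t$, and let $B\geq1$. Restrict the weights of $\Phi_\theta$ to the paths with $\min(a,b,c)\geq B$. The resulting family has dimension $\bO(t/B)$.
\end{proposition}
\begin{proof}\renewcommand\qedsymbol{}
The proof is given in Appendix~\ref{sec:linearize}.
\end{proof}

Take $B$ to be a fixed fraction of $L$, less than one. Each degree of freedom on these paths then costs $\Omega(L)$ operations. A single VSTP has $\Theta(L)$ degrees of freedom on them and costs $\tO(L^2)$. On these paths, the ratio achieved in Refs.~\cite{vstp,hwt} is therefore optimal up to logarithmic factors.

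\section{Conclusion}

Theorem~\ref{thm:tradeoff} settles the expressivity-runtime tradeoff at the level of exponents, in the framework in which it was posed and for architectures of any depth. An optimal layer has two parts. One VSTP reaches every path, and a fully weighted layer with unequal cutoffs supplies the degrees of freedom. What remains unknown about the numerical values in the tradeoff is a question about matrix multiplication alone.

We do not claim a speed-up at the small values of $L$ in present models. The algorithm uses fast matrix multiplication, and its interpolation steps are badly conditioned. It would be useful to find the corresponding tradeoff for approximate and numerically stable algorithms, and to test whether free weights on low-degree paths help in learning tasks as much as the dimension count suggests.

\appendix
\section{Appendix}

Intervals in this appendix are intervals of integers. We use freely that multiplication, multipoint evaluation and interpolation of polynomials of degree $\bO(d)$, at $\bO(d)$ points, cost $\tO(d)$ operations~\cite{bcs}.

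\subsection{Polynomial Form of the Clebsch-Gordan Coefficients}

We realize $V_a$ as the binary forms of degree $2a$, with basis $v_{a,j}=X^jY^{2a-j}$ for $0\leq j\leq2a$. This basis differs from the complex spherical basis by a diagonal scaling. Up to a non-zero constant for each path, which we absorb into $y^{abc}$, the CGTP on the path $(a,b,c)$ is the transvectant~\cite{olver}
\[
(f,g)_r=\sum_{s=0}^r(-1)^s\binom rs\big(\partial_X^{r-s}\partial_Y^sf\big)\big(\partial_X^s\partial_Y^{r-s}g\big),\qquad r=a+b-c.
\]
The triangle condition reads $0\leq r\leq2\min(a,b)$. Writing $(x)_s$ for the falling factorial, we obtain
\begin{equation}\label{eq:P}
(v_{a,j},v_{b,i})_r=P(j)\,v_{c,j+i-r},\qquad P(z)=\sum_{s=0}^r(-1)^s\binom rs(z)_{r-s}(2a-z)_s(i)_s(2b-i)_{r-s}.
\end{equation}
Here $P(j)=0$ whenever $j\in[0,2a]$ and $j+i-r\notin[0,2c]$. By Vandermonde's identity, the coefficient of $z^r$ in $P$ is
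\[
\sum_{s=0}^r\binom rs(i)_s(2b-i)_{r-s}=(2b)_r\neq0.
\]
Hence $P$ has degree exactly $r\leq2b$. The shift $\Delta=i-r$ satisfies $|\Delta|\leq2b$.

\begin{lemma}\label{lem:poly}
Let $B\geq1$ and $d=2B$, and let $S$ be a set of paths with $b\leq B$. There are polynomials $Q^y_{c,a,\Delta}$ of degree at most $d$, linear in $y\in Y_S$ and zero for $|\Delta|>d$, such that for $j\in[0,2a]$,
\[
A_S(y,v_{a,j})=\sum_{c,\Delta}Q^y_{c,a,\Delta}(j)\,v_{c,j+\Delta}.
\]
The coefficients with $j+\Delta\notin[0,2c]$ vanish. These polynomials determine $y$, and each can be computed from $y$ in $\tO(B)$ operations.
\end{lemma}
\begin{proof}
Fix $a,c,\Delta$. The shift $\Delta$ arises in~\eqref{eq:P} from $i=\Delta+a+b-c$. The triangle condition and $0\leq i\leq2b$ hold exactly when
\[
b_0:=\max\big(|a-c|,\,|\Delta+a-c|\big)\leq b\leq a+c.
\]
For such $b$, call the polynomial $P_b$, and let $D_b$ be the operator $v_{a,j}\mapsto P_b(j)v_{c,j+\Delta}$. Set
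\[
Q^y_{c,a,\Delta}=\sum_{b\geq b_0\,:\,(a,b,c)\in S}y^{abc}_{\Delta+a+b-c}\,P_b.
\]
Every coordinate of $y$ occurs in one of these sums, and the $P_b$ have distinct degrees $a+b-c$. This proves everything except the cost.

For the cost we use a three-term recurrence. It is that of the Hahn polynomials~\cite{koorn}, and can be derived as follows. The space $\operatorname{Hom}(V_a,V_c)$ contains each $V_b$ with $|a-c|\leq b\leq a+c$ once, and $D_b$ spans the subspace of weight $\Delta+a-c$ in that copy. The generator $J:v_{a,j}\mapsto(j-a)v_{a,j}$ has weight zero and transforms in $V_1$. Composition is equivariant, so $D_bJ$ is a combination of $D_{b-1},D_b,D_{b+1}$, where $D_{b_0-1}=0$. For $b_0\leq b<a+c$ this gives constants such that
\[
zP_b(z)=\gamma_b^+P_{b+1}(z)+\gamma_b^0P_b(z)+\gamma_b^-P_{b-1}(z)
\]
at $z=0,\dots,2a$, with $P_{b_0-1}=0$. Both sides have degree at most $a+b-c+1\leq2a$, so this is an identity of polynomials. Comparing degrees shows that $\gamma_b^+\neq0$.

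Thus $(P_{b+1},P_b)$ is obtained from $(P_b,P_{b-1})$ by a $2\times2$ matrix of polynomials of degree at most one. We now divide and conquer as in Ref.~\cite{pst}. A combination of $\ell$ consecutive polynomials starting at $P_b$ is stored as $UP_b+U'P_{b-1}$ with $\deg U,\deg U'<\ell$. Two adjacent combinations are merged in $\tO(\ell)$ operations, using a precomputed product of $\ell$ of the matrices. After $\bO(\log 2B)$ rounds we multiply by $P_{b_0}$. The total cost is $\tO(B)$.
\end{proof}

\subsection{Reductions to and from Matrix Multiplication}\label{sec:reductions}

Throughout this subsection $d=2B$, the set $I$ consists of at most $2B$ degrees, and $S$ is a set of paths with $a,c\in I$ and $b\leq B$. We regard $A_S(y,\cdot)$ as an operator on $\bigoplus_{a\in I}V_a$.

We extend features by zero to vectors indexed by $(a,j)\in I\times\mathbb Z$, and call $j$ the \emph{position}. Let $K^y$ be the infinite matrix with entries
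\[
K^y_{(c,j'),(a,j)}=Q^y_{c,a,j'-j}(j).
\]
By Lemma~\ref{lem:poly}, $K^yf=A_S(y,f)$ for every feature $f$. The matrix $K^y$ also acts on vectors that are not features.

Let $T_z$ translate positions by $z\in\mathbb Z$. Let $M^y(z)$ be the finite matrix with entries
\[
M^y(z)_{(c,u'),(a,u)}=Q^y_{c,a,u'-u}(z+u),\qquad |u|\leq d,\quad|u'|\leq2d.
\]
For every vector $x$ supported on the positions $[-d,d]$,
\begin{equation}\label{eq:translate}
K^yT_zx=T_zM^y(z)x.
\end{equation}
The entries of $M^y(z)$ are polynomials in $z$ of degree at most $d$. If $x(z)$ is a vector of polynomials of degree less than $d$, then $M^y(z)x(z)$ has degree less than $2d$. It can therefore be interpolated from any $2d$ values. Both reductions rest on this fact.

\begin{lemma}\label{lem:algorithm}
Suppose that $I\subseteq[0,N]$. Then $A_S$ can be computed with $\tO(B^4+BN)$ operations and one product of an $\bO(B^2)\times\bO(B^2)$ matrix by a matrix with $\bO(B+N/B)$ columns.
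\end{lemma}
\begin{proof}
Write $f=\sum_iT_{id}\,x_i$, where each $x_i$ is supported on $[0,d-1]$. Split the indices $i$ into $G=\lceil(2N+1)/d^2\rceil$ groups of size $d$, padding with zero vectors. The algorithm has four steps.
\begin{enumerate}
\item Compute the block of $K^y$ with column positions $[0,3d]$ and row positions $[-d,4d]$. It contains every non-zero entry of these columns. There are $\bO(B^3)$ polynomials to form and to evaluate at $\bO(B)$ points. By Lemma~\ref{lem:poly} this costs $\tO(B^4)$.
\item For each group, interpolate the vector polynomial $x(z)$ of degree less than $d$ with $x(id)=x_i$ for all $i$ in the group. Form $T_zx(z)$ for $z=0,\dots,2d-1$. These vectors are supported on $[0,3d]$.
\item Multiply the block by all $2dG=\bO(B+N/B)$ vectors at once. By~\eqref{eq:translate}, this gives $M^y(z)x(z)$ at $z=0,\dots,2d-1$ for each group.
\item For each group, interpolate $M^y(z)x(z)$ and evaluate it at the points $z=id$ of that group. Output $\sum_iT_{id}M^y(id)x_i$, which equals $K^yf$ by~\eqref{eq:translate}.
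\end{enumerate}
Steps 2 and 4 handle $\bO(B^2)$ scalar polynomials of degree $\bO(B)$ per group. They cost $\tO(GB^3)=\tO(B^3+BN)$.
\end{proof}

For a subspace $\cK\subseteq\C^{n\times n}$, let $\langle\cK,m\rangle$ denote the product map $\cK\times\C^{n\times m}\to\C^{n\times m}$.

\begin{lemma}\label{lem:converse}
Let $G\geq1$ be an integer, and suppose that $2a+1\geq10d^2G$ for all $a\in I$. Let $n=14B^2$. Then $A_S$ restricts to $\langle\cK,dG\rangle$ for a subspace $\cK\subseteq\C^{n\times n}$ with $\dim\cK=\dim Y_S$.
\end{lemma}
\begin{proof}
Let $K_0^y$ be the block of $K^y$ with column positions $[0,d]$ and row positions $[-d,2d]$. It has at most $2B(3d+1)\leq n$ rows and fewer columns, and we pad it with zeros to size $n\times n$. It contains $d+1$ values of every polynomial $Q^y_{c,a,\Delta}$ with $|\Delta|\leq d$. By Lemma~\ref{lem:poly}, the map $y\mapsto K_0^y$ is injective. Let $\cK$ be its image.

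We must obtain the products of $K^y$ with $dG$ arbitrary vectors supported on $[0,d]$. Split them into $G$ groups. For a group $\xi_0,\dots,\xi_{d-1}$, let $x(z)$ be the vector polynomial of degree less than $d$ with
\[
x(z)=T_{-z}\,\xi_z\qquad\text{for }z=0,\dots,d-1.
\]
It is supported on $[-d,d]$. Assign $2d$ integers $z_i$ to each group, so that all the intervals $[z_i-2d,z_i+2d]$ are disjoint and lie in $[0,10d^2G-1]$. This is possible because $2d(4d+1)\leq10d^2$.

Let $f$ be the sum of the vectors $T_{z_i}x(z_i)$ over all groups and all $i$. By the assumption on $I$, this is a feature. By~\eqref{eq:translate}, the output $A_S(y,f)$ contains the vectors $M^y(z_i)x(z_i)$ at disjoint positions. Interpolation recovers $M^y(z)x(z)$ for each group, and with it
\[
K^y\xi_z=T_zM^y(z)x(z)\qquad\text{for }z=0,\dots,d-1.
\]
The maps applied before and after $A_S$ are linear and do not depend on $y$.
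\end{proof}

The subspace $\cK$ has no useful structure in general. The following averaging argument completes it to a full matrix product.

\begin{lemma}\label{lem:cover}
Let $n\geq2$, and let $\cK\subseteq\C^{n\times n}$ have dimension at least $\delta n^2>0$. Then $\langle\cK,m\rangle^{\oplus H}$ restricts to $\langle n,n,m\rangle$ for $H=\lfloor2\delta^{-1}\ln n\rfloor+1$.
\end{lemma}
\begin{proof}
The group $\mathrm U(n)\times\mathrm U(n)$ acts unitarily and irreducibly on $\C^{n\times n}$ by left and right multiplication. Let $\Pi_{U,V}$ be the orthogonal projection onto $U\cK V$. By Schur's lemma, its Haar average is $(\dim\cK/n^2)\operatorname{Id}$.

Let $\mathcal L$ be a subspace of codimension $r$, and let $\Pi$ be the orthogonal projection onto $\mathcal L^\perp$. For some $U,V$ we have $\operatorname{tr}(\Pi\,\Pi_{U,V}\Pi)\geq\delta r$. The eigenvalues of this operator are between $0$ and $1$, so $\Pi(U\cK V)$ has dimension at least $\delta r$. Hence $\mathcal L+U\cK V$ has codimension at most $(1-\delta)r$.

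Since $(1-\delta)^Hn^2<1$, there are $H$ subspaces $U_i\cK V_i$ that span $\C^{n\times n}$. We can therefore write every matrix as $Z=\sum_iU_iK_i(Z)V_i$, with fixed linear maps $K_i$ into $\cK$. The identity $Z\Xi=\sum_iU_i\big(K_i(Z)(V_i\Xi)\big)$ is the required restriction.
\end{proof}

\subsection{From Architectures to Sets of Paths}\label{sec:linearize}

We now show that every architecture yields one of the operations $A_S$ as a limit.

\begin{lemma}\label{lem:linearize}
Consider an architecture with cutoffs at most $L$, expressivity $E$ and runtime $t$. After a permutation of the cutoffs, there is a set $S$ of at least $E/3$ paths with $\br(A_S)=\bO(t)$.
\end{lemma}
\begin{proof}
We identify each $V_l$ with its dual by an invariant bilinear form.

\emph{Step 1: three spaces of bilinear forms.} Fix a generic $\theta$. Let $u_p(f,g)$ be the input of the learnable node $p$, and let $W_p$ be its linear map. Add a free vector $\eta_p$ to the output of this node, and pair the final output with a vector $h\in F_{L_3}$. This gives an invariant polynomial $\Psi(f,g,h,\eta)$ with a circuit of size $\bO(t)$. Let $\lambda_p(f,g,h)$ be its gradient with respect to $\eta_p$ at $\eta=0$.

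The Baur-Strassen theorem~\cite{baur} states that all first partial derivatives of a polynomial can be computed at a constant multiple of its cost. So a single circuit of size $\bO(t)$ computes all the $u_p$ and $\lambda_p$. These maps are equivariant. Each $u_p$ has no constant term, and each $\lambda_p$ is linear in $h$.

We use superscripts for multilinear parts. For example, $\lambda_p^{fh}$ is the part of $\lambda_p$ that is linear in $f$, linear in $h$ and independent of $g$. Let $\cW_1$, $\cW_2$ and $\cW_3$ be the spans of the coordinates of all the $\lambda_p^{gh}$, all the $\lambda_p^{fh}$ and all the $u_p^{fg}$, respectively. They are invariant spaces of bilinear forms.

Each $\cW_i$ lies in the span of $\bO(t)$ forms of rank one. Indeed, the $(f,h)$-part of a product $PP'$ is a linear combination of the $(f,h)$-parts of $P$ and $P'$ and of the two forms $P^fP'^h$ and $P'^fP^h$. So each multiplication gate adds at most two rank-one forms to the span. The same holds for the other two pairs of variables.

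\emph{Step 2: counting irreps.} By the chain rule, the derivative of $\langle h,\Phi_\theta(f,g)\rangle$ in any direction of $\theta$ is the trilinear part of $\sum_p\langle\lambda_p,\dot W_pu_p\rangle$. Since $u_p$ has no constant term, this is
\begin{equation}\label{eq:tangent}
\sum_p\langle\lambda_p^{gh},\dot W_pu_p^f\rangle+\sum_p\langle\lambda_p^{fh},\dot W_pu_p^g\rangle+\sum_p\langle\lambda_p^h,\dot W_pu_p^{fg}\rangle.
\end{equation}
Each $\dot W_p$ is equivariant, so the $i$-th sum is an invariant element of $\cW_i\otimes F_{L_i}$. The space $F_{L_i}$ contains every irrep of degree at most $L_i$ once. By Schur's lemma, the dimension of the space of such invariants is the number $n_i$ of irreducible summands of $\cW_i$ of degree at most $L_i$. Therefore $E\leq n_1+n_2+n_3$.

Permute the roles of $f,g,h$ so that $n_2\geq E/3$. Let $\cW\subseteq F_{L_1}\otimes F_{L_3}$ be the sum of these $n_2$ summands. Its evaluation map $\cW\times F_{L_1}\to F_{L_3}$ has tensor rank $\bO(t)$ by Step 1.

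\emph{Step 3: separating the paths.} Scale $V_a\subseteq F_{L_1}$ by $\varepsilon^{(L+1)a}$ and $V_c\subseteq F_{L_3}$ by $\varepsilon^c$. The blocks $V_a\otimes V_c$ are then scaled by distinct powers of $\varepsilon$. Filter $\cW$ by the lowest power that occurs in an element. This filtration is invariant. Choose a basis adapted to it, divide each scaled basis vector by its lowest power of $\varepsilon$, and let $\varepsilon\to0$.

The limits form a basis of the associated graded space $\cW_0$. This space is a direct sum of invariant subspaces of the blocks, and it is isomorphic to $\cW$ by complete reducibility. Each block $V_a\otimes V_c$ is multiplicity-free. Hence $\cW_0$ is the sum of the copies $V_b\subseteq V_a\otimes V_c$ over a set $S$ of exactly $n_2$ paths. Its evaluation map is $A_S$, up to a scalar on each path. This map is a limit of tensors of rank $\bO(t)$, so $\br(A_S)=\bO(t)$.
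\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:high}]
In Equation~\eqref{eq:tangent}, an invariant that comes from a summand $V_l$ of $\cW_i$ is supported on paths whose $i$-th degree is $l$. So only the summands with $l\geq B$ contribute to the restricted weights. By Step 1, $\dim\cW_i=\bO(t)$, and there are $\bO(t/B)$ such summands.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:proof-lower}

Take the set of paths given by Lemma~\ref{lem:linearize}, and split it into $\bO(\log^2L)$ classes according to the powers of two in~\eqref{eq:dyadic}. Let $S$ be the largest class. Removing paths is a restriction, so $\br(A_S)=\bO(t)$, and $|S|=\Omega(E/\log^2L)$. It remains to show that
\begin{equation}\label{eq:goal}
\br(A_S)=\Omega\left(\frac{|S|\,\mu(B^2,2N/B)}{B^3\log^2(2B)}\right).
\end{equation}

\emph{Case $N\leq256B^2$.} The map $y\mapsto A_S(y,\cdot)$ is injective, and border rank is at least the rank of this linear map. Hence $\br(A_S)\geq\dim Y_S\geq|S|B/2$. By~\eqref{eq:uz}, we have $\mu(B^2,2N/B)\leq512\,\mu(B^2,B)=512B^4$. This gives~\eqref{eq:goal}.

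\emph{Case $N>256B^2$.} Every path in $S$ has $|a-c|<B$, and so $a,c\geq N/4$. Consider two partitions of $\mathbb Z$ into intervals of length $2B$, offset from each other by $B$. In at least one of them, $a$ and $c$ lie in the same interval. Fix a partition for which this holds for at least half of $S$.

For an interval $I$ of this partition, let $S_I$ be the set of paths of $S$ with $a,c\in I$. Then $|S_I|\leq4B^3$. Grouping the intervals by the dyadic size of $|S_I|$, we find $q$ intervals with at least $s\geq1$ paths each, where
\[
qs=\Omega\big(|S|/\log(2B)\big).
\]
The intervals are disjoint, so $A_S$ restricts to the direct sum of these $q$ operations $A_{S_I}$.

Remove from each $I$ the degrees that do not occur as $a$ or $c$ in $S_I$. Let $G=\lfloor N/(80B^2)\rfloor\geq1$. Then $10d^2G\leq N/2\leq2a$ for all $a\in I$, so Lemma~\ref{lem:converse} applies. It shows that $A_{S_I}$ restricts to $\langle\cK_I,m\rangle$, where
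\[
n=14B^2,\qquad m=2BG=\Theta(N/B),\qquad\dim\cK_I\geq sB/2.
\]
Apply Lemma~\ref{lem:cover} to each $\cK_I$ with $\delta=sB/(2n^2)$. For $H=\bO(B^3\log(2B)/s)$, the direct sum $A_S^{\oplus H}$ restricts to $\langle n,n,m\rangle^{\oplus q}$. Equation~\eqref{eq:asi} now gives
\[
\br(A_S)\geq\frac{q\,\mu(n,m)}H=\Omega\left(\frac{qs\,\mu(B^2,2N/B)}{B^3\log(2B)}\right).
\]
This proves~\eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:unequal}}\label{sec:proof-unequal}

Let $B_0=\lceil L^\beta\rceil$.

\emph{Upper bound.} Let $S$ be the set of all paths. We use the learnable map $y^{abc}=w^c_{a,b}\,g^b$, followed by $A_S$. The learnable map costs $\bO(LB_0^3)$. Assign each path to the index $i=\lfloor\min(a,c)/B_0\rfloor$. Since $|a-c|\leq B_0$, both $a$ and $c$ lie in $[iB_0,(i+2)B_0-1]$. Thus $A_S$ is a sum of $\bO(L/B_0)$ operations to which Lemma~\ref{lem:algorithm} applies, with $B=B_0$ and $N=L$.

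Each of the matrix products has exponent $\omega(2\beta,2\beta,\max\{\beta,1-\beta\})$. This equals $\omega(2\beta,2\beta,1-\beta)$, because~\eqref{eq:uz} shows that both are $4\beta$ when $\beta\geq1/2$. The products therefore cost $L^{\varphi(\beta)+o(1)}$ in total. All other steps cost $\tO(LB_0^3+L^2)$, and $\varphi(\beta)\geq\max\{1+3\beta,2\}$.

\emph{Lower bound.} A fully weighted architecture has $E=\Theta(LB_0^2)$. Let $S,B,N$ be given by Theorem~\ref{thm:lower}, so that $|S|\geq L^{1+2\beta-o(1)}$. Every path of $S$ has all degrees less than $2N$ and one degree at most $B_0$. There are $\bO(NB_0^2)$ such paths, so $N=L^{1-o(1)}$. Equation~\eqref{eq:count} then gives $B\geq L^{\beta-o(1)}$.

Suppose first that the permutation leaves the cutoff $B_0$ in the middle position. Then $B<2(B_0+1)$, so $B=L^{\beta+o(1)}$. Equation~\eqref{eq:lower} gives
\[
\log_Lt\geq1+2\beta+\omega(2\beta,2\beta,1-\beta)-3\beta-o(1)=\varphi(\beta)-o(1).
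\]

Otherwise one of $a,c$ is at most $B_0$ on every path of $S$. The triangle condition gives $\max(a,c)\leq B_0+b$, so $N<2(B_0+B)\leq BL^{o(1)}$. Hence $B\geq L^{1-o(1)}$. Since $\mu(B^2,2N/B)\geq B^4$, Equation~\eqref{eq:lower} gives $t\geq L^{2+2\beta-o(1)}$. The bound $\omega(x,y,z)\leq x+y+z$ shows that $\varphi(\beta)\leq2+2\beta$, which completes the proof. \qed

\end{document}
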